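# On the Size of Proximal Sets of Strongly Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal mapping of a strongly quasiconvex function is in general set-valued. This paper determines how large its values can be. We first characterize them in Hilbert spaces by one metric inequality. Next, we prove that if $f$ is a sum of $k$ strongly quasiconvex functions on a normed space of dimension $n\le\infty$, then every proximal set of $f$ has Hausdorff dimension at most $\min\{n,(n+k)/2,2k\}$. The bound is attained for every norm in finite dimensions, and in every Banach space with modulus of convexity of power type 2. For a single function, the largest dimension is therefore $3/2$ in the plane and $2$ in higher dimensions. Finally, we show that in Hilbert spaces an $\alpha$-Hölder gradient, $0<\alpha<1$, lowers these numbers to exactly $(3-\alpha)/2$ and $2/(1+\alpha)$.

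## 1. Introduction and Preliminaries

Strong quasiconvexity, which goes back to Polyak [13], is a condition under which nonconvex functions keep several consequences of strong convexity, including uniqueness of minimizers and convergence of proximal methods.

**Definition 1.1.** Let $X$ be a normed space and let $\sigma>0$. A function $f\colon X\to\mathbb R$ is *$\sigma$-strongly quasiconvex* if
$$f(\lambda x+(1-\lambda)y)\le\max\{f(x),f(y)\}-\frac\sigma2\lambda(1-\lambda)\|x-y\|^2$$
for all $x,y\in X$ and $0<\lambda<1$. It is *$\sigma$-strongly convex* if this holds with $\lambda f(x)+(1-\lambda)f(y)$ in place of the maximum. The *proximal set* of a function $f$ at $v\in X$ is
$$\operatorname{prox}_f(v)=\operatorname*{argmin}_{x\in X}\Big(f(x)+\frac12\|x-v\|^2\Big).$$

Lara [7] studied these sets in $\mathbb R^n$. Nam and Sharkansky [12, Corollary 5.2] proved that they are nonempty when $X$ is reflexive and $f$ is lower semicontinuous and strongly quasiconvex. They also observed that a sum of two strongly quasiconvex functions can fail to be quasiconvex [12, Example 6.5]. Their results on norms and on discontinuities were continued in [8] and [6]. It is known that proximal sets need not be singletons [4, Remarks 21 and 33], but we have found no study of the following question.

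*How large can a proximal set of a strongly quasiconvex function, or of a sum of $k$ such functions, be?*

We show that, in terms of Hausdorff dimension, the answer is
$$d(n,k)=\min\Big\{n,\ \frac{n+k}2,\ 2k\Big\},\qquad n=\dim X\in\mathbb N\cup\{\infty\}.$$
Thus a single proximal step can have a fractal set of outcomes. This contrasts with the steepest descent curves of quasiconvex functions in $\mathbb R^n$, which are rectifiable [9].

The closest earlier results concern Pareto sets of $k+1$ strongly *convex* functions on $\mathbb R^n$. Such a set is a $C^1$ image of a $k$-simplex if the functions are $C^2$ [5], and a $1/2$-Hölder image in general [11, Lemma 11]. Our Lemma 3.1 is an analogue of the latter estimate. We also obtain $d(n,k)$ as the exact bound for Pareto sets in the strongly quasiconvex case.

Section 2 characterizes proximal sets in Hilbert spaces. Section 3 proves the upper bound, and Section 4 shows that it is attained. Section 5 treats functions with Hölder gradients, and Section 6 gives two examples.

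All spaces are real and nontrivial. We write $|\cdot|$ for Euclidean norms, $\mathcal H^d$ for Hausdorff measure, and $\dim_H$ for Hausdorff dimension; see [2]. For $0<\eta<1$, let
$$\varphi_\eta(u)=\min\Big\{\frac u{1-\eta},\frac u{1+\eta}\Big\},$$
which is the inverse of the increasing function $u\mapsto u+\eta|u|$. We will use the following rule.

**Lemma 1.2.** *Let the functions $Q_s$ be $\sigma$-strongly quasiconvex, and let $\omega_s\colon\mathbb R\to\mathbb R$ have all difference quotients at least $c>0$. If $f=\sup_s\omega_s\circ Q_s$ is finite, then it is $c\sigma$-strongly quasiconvex.*

*Proof.* Each $\omega_s$ is increasing and satisfies $\omega_s(u-t)\le\omega_s(u)-ct$ for $t\ge0$. Hence $\omega_s\circ Q_s$ is $c\sigma$-strongly quasiconvex. The defining inequality passes to suprema, as in [12, Proposition 2.3]. ∎

## 2. Proximal Sets in Hilbert Spaces

This section describes all proximal sets of lower semicontinuous strongly quasiconvex functions on a Hilbert space $H$. We need one lemma, which fills the gaps of a compact set.

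**Lemma 2.1.** *Let $S\subset H$ be nonempty and compact, let $0<\theta<1$, and suppose that $\|x-y\|^2\le\theta\,\big|\|x\|^2-\|y\|^2\big|$ on $S$. Let $A=\{\|x\|^2: x\in S\}$, and let $[a,b]$ be the convex hull of $A$. Then there is $\gamma\colon[a,b]\to H$ with $\gamma(A)=S$ such that*
$$\|\gamma(t)\|^2=t,\qquad\|\gamma(s)-\gamma(t)\|^2\le\theta|s-t|\qquad(s,t\in[a,b]).$$

*Proof.* For $t\in A$, let $\gamma(t)$ be the unique point of $S$ with squared norm $t$. For $t$ in a component $(t_-,t_+)$ of $[a,b]\setminus A$, choose $\gamma(t)$ on the segment $[\gamma(t_-),\gamma(t_+)]$ with squared norm $t$.

Write $x\preceq y$ if $\|x-y\|^2+\theta\|x\|^2-\theta\|y\|^2\le0$. It suffices to show that any two values $p,p'$ of $\gamma$ are comparable. Since $\theta<1$, the expression defining $\preceq$ is convex in each variable separately.

Regard the points of $S$ as degenerate segments. If $p$ and $p'$ lie on different segments, then both endpoints of one segment precede both endpoints of the other, and separate convexity gives the claim. If they lie on one segment $[x,y]$ with $x\preceq y$, we may assume $p'\in[p,y]$. From $x\preceq y$ and $y\preceq y$ we get $p\preceq y$. Together with $p\preceq p$, this gives $p\preceq p'$. ∎

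The necessity of inequality (1) below is a limiting case of [7, Proposition 7]. The new point is its sufficiency.

**Theorem 2.2.** *For $v\in H$ and a nonempty set $S\subset H$, the following are equivalent.*

(a) *$S=\operatorname{prox}_f(v)$ for some lower semicontinuous strongly quasiconvex $f\colon H\to\mathbb R$.*

(b) *$S$ is compact, and there is $\theta\in(0,1)$ such that*
$$\|x-y\|^2\le\theta\,\big|\|x-v\|^2-\|y-v\|^2\big|\qquad(x,y\in S).\tag{1}$$

*In this case $f$ can be chosen Lipschitz on bounded sets.*

*Proof.* We may take $v=0$. Assume (a), with parameter $\sigma$. Let $x,y\in S$ with $\|x\|\le\|y\|$, so that $f(y)\le f(x)$. Comparing $x$ with $x+\lambda(y-x)$ gives
$$0\le-\frac\sigma2\lambda(1-\lambda)\|y-x\|^2+\lambda\langle x,y-x\rangle+\frac{\lambda^2}2\|y-x\|^2 .$$
Divide by $\lambda$ and let $\lambda\downarrow0$ to get $2\langle x,y-x\rangle\ge\sigma\|y-x\|^2$. This is (1) with $\theta=1/(1+\sigma)$. It also gives $\|y-x\|\le2\|x\|/\sigma$, so $S$ is bounded. By (1), $S$ is then totally bounded. It is closed because $f$ is lower semicontinuous, and (b) follows.

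Now assume (b), and take $A,a,b,\gamma$ from Lemma 2.1. Choose $\kappa>1$ with $\eta:=\kappa\theta<1$. The functions
$$q_s(z)=s-\|z\|^2+\kappa\|z-\gamma(s)\|^2,\qquad s\in[a,b],$$
are $2(\kappa-1)$-strongly convex. Define
$$g(z)=\max\Big\{\sup_{a\le s\le b}\big[-s+\varphi_\eta(q_s(z))\big],\ -a+\frac{q_a(z)}{1-\eta},\ -b+\frac{q_b(z)}{1+\eta}\Big\}.$$
This function is Lipschitz on bounded sets, and it is strongly quasiconvex by Lemma 1.2.

We have $q_s(\gamma(t))\le(s-t)+\eta|s-t|$. Hence all three terms are at most $-t$ at $z=\gamma(t)$, and the choice $s=t$ gives $g(\gamma(t))=-t$.

Next, let $z\notin\gamma([a,b])$ and $t=\|z\|^2$. Then $g(z)>-t$. If $t\in[a,b]$, this follows from the first term with $s=t$. If $t<a$ or $t>b$, it follows from the second or third term respectively, because $q_s(z)\ge s-t$. So $g+\|\cdot\|^2$ is nonnegative and vanishes exactly on $\gamma([a,b])$.

Finally, put $f=\frac12g+\frac14\operatorname{dist}(-g,A)$. By Lemma 1.2, $f$ is strongly quasiconvex. The function $f+\frac12\|\cdot\|^2$ is nonnegative and vanishes exactly on $\gamma(A)=S$. ∎

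## 3. Upper Bounds for the Dimension of Proximal Sets

In this section $X$ is any normed space, $k\ge1$, and $f_1,\dots,f_k\colon X\to\mathbb R$ are $\sigma$-strongly quasiconvex. No semicontinuity is assumed. Let $f_0$ be either $\frac12\|\cdot-v\|^2$ or one more $\sigma$-strongly quasiconvex function. For nonempty $I\subset\{0,\dots,k\}$, set
$$P_I=\{x\in X:\ f_i(y)\le f_i(x)\text{ for all }i\in I\text{ implies }y=x\},$$
and let $P=P_{\{0,\dots,k\}}$.

If $y\ne x$ and $f_i(y)\le f_i(x)$ for all $i$, then passing from $x$ to $(x+y)/2$ increases no $f_i$ and decreases $f_1$. Hence $P$ is the Pareto set of $(f_0,\dots,f_k)$, and it contains every minimizer of $f_0+\dots+f_k$.

Give the quotient of $\mathbb R^I$ by the constant vectors the norm $\|(a_i)\|=\max_i a_i-\min_i a_i$. Let $\pi_I(x)$ be the class of $(f_i(x))_{i\in I}$ in this space, which has dimension $|I|-1$. The upper bound rests on three lemmas.

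**Lemma 3.1.** *Let $x,y\in P_I$ and $\delta=\|\pi_I(x)-\pi_I(y)\|$. Then $|f_i(x)-f_i(y)|\le\delta$ for $i\in I$, and $\|x-y\|^2\le8\delta/\sigma$.*

*Proof.* Assume $x\ne y$. The numbers $f_i(x)-f_i(y)$, $i\in I$, take both signs, which gives the first claim. By symmetry, assume $f_0(y)\le f_0(x)$, and let $z=(x+y)/2$. Since $x\in P_I$, some $i\in I$ has $f_i(z)>f_i(x)$. As $f_0$ is quasiconvex, $i\ne0$. Therefore
$$f_i(x)<f_i(z)\le f_i(x)+\delta-\frac\sigma8\|x-y\|^2.\qquad∎$$

Let $N_i(x)$ be the cone of all $\xi\in X^*$ such that $\langle\xi,y-x\rangle\le0$ whenever $f_i(y)\le f_i(x)$.

**Lemma 3.2.** *Suppose that $f_i$ is $\sigma$-strongly quasiconvex and $0\ne\xi\in N_i(x)$. If $f_i(y)\le f_i(x)$ and $\langle\xi,y-x\rangle=0$, then $y=x$.*

*Proof.* On the half-space $W=\{p:\langle\xi,p-x\rangle>0\}$ we have $f_i>f_i(x)$, so $t=\inf_Wf_i$ is finite. Given $p\in W$, choose $z\in\{x,y\}$ with $\|p-z\|\ge\|x-y\|/2$. Then $(p+z)/2\in W$, and so $t\le f_i(p)-\sigma\|x-y\|^2/32$. Taking the infimum over $p$ gives $x=y$. ∎

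**Lemma 3.3.** *Suppose that $x$ does not minimize $f_i$, and let $\xi\in N_i(x)$. There is $C>0$ such that $\langle\xi,y-x\rangle\le C\delta$ whenever $0\le\delta\le1/C$, $\|y-x\|\le1/C$ and $f_i(y)\le f_i(x)+\delta$.*

*Proof.* Fix $z$ with $f_i(z)<f_i(x)$. If $\|y-x\|\le\|z-x\|/2$ and $0\le\lambda\le1/2$, then
$$f_i(y+\lambda(z-y))\le f_i(x)+\delta-c\lambda .$$
Here $c=\sigma\|z-x\|^2/16$ if $f_i$ is $\sigma$-strongly quasiconvex, and $c=f_i(x)-f_i(z)$ if $f_i$ is convex. For $\delta\le c/2$, take $\lambda=\delta/c$. The definition of $N_i(x)$ gives
$$\langle\xi,y-x\rangle\le\frac\delta c\langle\xi,y-z\rangle\le\frac{2\|\xi\|\,\|z-x\|}{c}\,\delta.\qquad∎$$

**Theorem 3.4.** *Let $n=\dim X\le\infty$. Then $P$ is a countable union of sets of finite $\mathcal H^{d(n,k)}$ measure. In particular,*
$$\dim_H\operatorname{prox}_{f_1+\dots+f_k}(v)\le d(n,k)\qquad\text{for all }v\in X.$$

*Proof.* By Lemma 3.1, $P$ is a $1/2$-Hölder image of a subset of a $k$-dimensional space. This proves the claim with exponent $2k$. Let $n<\infty$. The claim with exponent $n$ is trivial, so it remains to treat $(n+k)/2$.

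Each $f_i$ has at most one minimizer. Discard these points, and fix any other $x\in P$.

*Step 1: a balanced family of normals.* Each convex set $C_i=\{f_i\le f_i(x)\}$ has nonempty interior. This is clear for a ball of positive radius. In the strongly quasiconvex case, a set $C_i$ contained in a hyperplane would equal $\{x\}$ by Lemma 3.2, and $x$ would minimize $f_i$.

Since $\bigcap_iC_i=\{x\}$, the diagonal of $X^{k+1}$ misses $\prod_i\operatorname{int}C_i$. Separating these two sets gives $\xi_i\in N_i(x)$, not all zero, with $\sum_i\xi_i=0$.

Choose such a family with minimal support $I$. Then $j:=|I|-1$ satisfies $1\le j\le k$. The family $(\xi_i)_{i\in I}$ has rank exactly $j$. Otherwise there would be a relation $\sum_Ia_i\xi_i=0$ with nonconstant coefficients, and the functionals $(\max_la_l-a_i)\xi_i$ would form a family with smaller nonempty support. Hence $V_x=\bigcap_I\ker\xi_i$ has dimension $n-j$.

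Moreover, $x\in P_I$. Indeed, if $f_i(y)\le f_i(x)$ for all $i\in I$, then the numbers $\langle\xi_i,y-x\rangle$ are nonpositive and add up to zero. They all vanish, and Lemma 3.2, applied to an index $i\in I\setminus\{0\}$, gives $y=x$.

*Step 2: flatness.* Let $y\in P_I$, and suppose that $\delta=\|\pi_I(y)-\pi_I(x)\|$ is small. Lemmas 3.1 and 3.3 give $\langle\xi_i,y-x\rangle\le C\delta$ for $i\in I$. These numbers add up to zero, so their absolute values are at most $kC\delta$. Thus there is an integer $M\ge\max\{1,\|\pi_I(x)\|\}$ such that
$$\operatorname{dist}(y-x,V_x)\le M\delta\quad\text{whenever }y\in P_I\text{ and }\|\pi_I(y)-\pi_I(x)\|\le\delta\le1/M.\tag{2}$$

*Step 3: counting.* Let $P_{I,M}$ be the set of points $x$ to which we have assigned a given pair $(I,M)$. There are countably many such sets. For $0<\delta\le1/M$, split the bounded set $\pi_I(P_{I,M})$ into $O(\delta^{-j})$ parts of diameter at most $\delta$.

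Take a point $x$ in the preimage in $P_{I,M}$ of one part. By Lemma 3.1 and (2), this preimage lies within $\sqrt{8\delta/\sigma}$ of $x$ and within $M\delta$ of $x+V_x$. It is therefore covered by $O(\delta^{-(n-j)/2})$ balls of radius $\delta$, with a constant independent of $x$. In total, $O(\delta^{-(n+j)/2})$ such balls cover $P_{I,M}$. Since $j\le k$, we conclude that $\mathcal H^{(n+k)/2}(P_{I,M})<\infty$. ∎

## 4. Sharpness of the Bounds for General Norms

We now show that Theorem 3.4 cannot be improved, under the following hypothesis.

**Assumption (B).** *$X$ has an equivalent norm $\|\cdot\|_0$ whose square is strongly convex.*

Every finite-dimensional space satisfies (B). So does every Banach space with modulus of convexity at least $c\varepsilon^2$ for some $c>0$, since the square of its norm is strongly convex [17]. These are the spaces of Assumption (A) in [12], and they include Hilbert spaces and $L^p$ for $1<p\le2$. Proximal sets are always taken with respect to the original norm, which may be neither smooth nor strictly convex.

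Two lemmas prepare the construction. The first supplies the fractal sets; for $\ell=1$, compare [10].

**Lemma 4.1.** *For $\ell\in\{0,1,2\}$ there are a bounded $1/2$-Hölder map $g\colon\mathbb R\to\mathbb R^\ell$ and a probability measure on its graph that gives every ball of radius $t$ mass at most $Ct^{1+\ell/2}$.*

*Proof.* The Hilbert curve $[0,1]\to[0,1]^2$ maps each $4$-adic interval of length $4^{-j}$ onto a dyadic square of side $2^{-j}$, and it carries length on that interval to area on that square; see [14]. In particular, it is $1/2$-Hölder. Let $g$ consist of its first $\ell$ coordinates, extended by constants outside $[0,1]$. Push Lebesgue measure on $[0,1]$ forward to the graph.

A ball of radius $4^{-j}$ receives mass from at most three intervals of length $4^{-j}$. Each contributes at most $(2\cdot4^{-j})^\ell(2^{-j})^{2-\ell}=2^\ell4^{-j(1+\ell/2)}$. ∎

The second lemma removes the need for a smooth norm. It is a one-sided form of the Lusin property of convex functions; compare [1].

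**Lemma 4.2.** *Let $G=\frac12\|\cdot\|^2$ for a norm on $\mathbb R^m$. There are a compact set $E$ of positive Lebesgue measure and a function $R$ with Lipschitz gradient such that $R\le G$ on $\mathbb R^m$ and $R=G$ on $E$.*

*Proof.* By Alexandrov's theorem, $G$ has a second-order expansion almost everywhere. It also has quadratic growth. So for almost every $p$ there are an affine function $a_p$ and an integer $L$ with
$$a_p\le G\le a_p+L|\cdot-p|^2\quad\text{on }\mathbb R^m.$$
For fixed $L$ the set of such $p$ is closed, and for some $L$ it contains a compact set $E$ of positive measure.

For $p,p'\in E$ we have $|a_p-a_{p'}|\le4L|p-p'|^2$ on the closed ball with center $p$ and radius $|p-p'|$. Hence also $|\nabla a_p-\nabla a_{p'}|\le4L|p-p'|$. Under these conditions, Whitney's extension theorem [16, Chapter VI, Theorem 4] gives a function $R_0$ with Lipschitz gradient whose first-order Taylor polynomial at each $p\in E$ is $a_p$. Consequently $|G-R_0|\le C\operatorname{dist}(\cdot,E)^2$.

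Let $\Delta$ be the regularized distance to $E$ [16, Chapter VI, Theorem 2]. It is comparable to $\operatorname{dist}(\cdot,E)$, and off $E$ it is smooth with $|D^j\Delta|\le C_j\operatorname{dist}(\cdot,E)^{1-j}$. Thus $\Delta^2$ has Lipschitz gradient. Take $R=R_0-C'\Delta^2$ with $C'$ large. ∎

**Theorem 4.3.** *Let $X$ satisfy Assumption (B), and let $n=\dim X\le\infty$, $k\ge1$, $\sigma>0$ and $v\in X$. There are $\sigma$-strongly quasiconvex functions $f_1,\dots,f_k\colon X\to\mathbb R$, Lipschitz on bounded sets, such that*
$$\mathcal H^{d(n,k)}\big(\operatorname{prox}_{f_1+\dots+f_k}(v)\big)>0.$$

*Proof.* If $k>n$, apply the result for $n$ functions with parameter $k\sigma$, and split one of them into $k-n+1$ equal summands. So let $k\le n$. Choose a subspace $Y$ of dimension $m=\min\{n,3k\}$, and write $m=\sum_{i=1}^k(1+\ell_i)$ with $\ell_i\in\{0,1,2\}$. Then
$$d:=d(n,k)=\sum_{i=1}^k(1+\ell_i/2).$$

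*Step 1: splitting the squared norm.* Apply Lemma 4.2 in $Y$. Choose $x_0\in E\setminus\{0\}$ such that every neighborhood of $x_0$ meets $E$ in positive measure. Since $R$ touches $\frac12\|\cdot\|^2$ from below at $x_0$, its derivative there in the direction $x_0$ is $\|x_0\|^2\neq0$.

The statement is invariant under translations, so we may take $v=-x_0$. Put $G=\frac12\|\cdot-v\|^2$ on $X$, and translate $E$ and $R$ accordingly. Choose linear coordinates
$$x=(x_1,\dots,x_k),\qquad x_i=(z_i,w_i)\in\mathbb R\times\mathbb R^{\ell_i},$$
on $Y$ in which the derivative of $R$ at $0$ is $z_1+\dots+z_k$. Then
$$R(x)=G(0)+\sum_iz_i+k\rho(x),$$
where $\rho(0)=0$, $\nabla\rho(0)=0$ and $\nabla\rho$ is Lipschitz. For a constant $B>\operatorname{Lip}(\nabla\rho)$, define
$$h_i(x)=z_i+\rho(x)+B\big(k|x_i|^2-|x|^2\big).$$
These functions satisfy
$$\sum_ih_i=R-G(0)\le G-G(0)\ \text{ on }Y,\quad\text{with equality on }E.\tag{3}$$

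The map $\Psi(x)=(h_i(x),w_i)_{i\le k}$ has the identity as its derivative at $0$. Let $U=\{x\in Y:|x|\le r\}$ and $J=[-2r,2r]$. For small $r$, the map $\Psi$ is a $C^1$ diffeomorphism near $U$, and $h_i(U)\subset J$.

*Step 2: the functions on $U$.* Let $g_i\colon\mathbb R\to\mathbb R^{\ell_i}$ be any maps with
$$|g_i|\le2r,\qquad kB|g_i(s)-g_i(t)|^2\le\tfrac12|s-t|.\tag{4}$$
They will be chosen in Step 5. For $x\in U$ and $s\in J$, put
$$q_{i,s}(x)=s-h_i(x)+kB|w_i-g_i(s)|^2,\qquad F_i(x)=\sup_{s\in J}\big[-s+\varphi_{1/2}(q_{i,s}(x))\big].$$
Let $t=h_i(x)$. Taking $s=t$ shows that $F_i(x)\ge-t$. If $w_i=g_i(t)$, then $q_{i,s}(x)\le(s-t)+\frac12|s-t|$ for all $s$, and so $F_i(x)=-t$.

Let $\Gamma$ be the product of the graphs of the $g_i$. By (3),
$$G+\sum_iF_i\ge G(0)\ \text{ on }U,\quad\text{with equality on }S_0:=E\cap U\cap\Psi^{-1}(\Gamma).\tag{5}$$

*Step 3: convexification.* We use the classical device of composing with an exponential; compare [3]. Expanding the squares gives
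$$q_{i,s}(x)=s-z_i-kBz_i^2+B|x|^2-\rho(x)-2kB\langle w_i,g_i(s)\rangle+kB|g_i(s)|^2 .$$
Let $e_i=\nabla z_i$ and $\Lambda=4kB$. Fix $r$ so small that
$$\Lambda|q_{i,s}|\le\log2,\qquad\Lambda|\nabla q_{i,s}+e_i|^2\le B/2\quad\text{on }U,$$
for all $i$, all $s\in J$, and all maps satisfying (4).

Along a segment in $U$ with direction $u$, $|u|=1$, the function $q=q_{i,s}$ has a Lipschitz derivative. Almost everywhere on the segment,
$$q''\ge B-\tfrac\Lambda2\langle e_i,u\rangle^2,\qquad(q')^2\ge\tfrac12\langle e_i,u\rangle^2-|\nabla q+e_i|^2 .$$
Hence $Q_{i,s}=\Lambda^{-1}e^{\Lambda q_{i,s}}$ satisfies
$$Q_{i,s}''=e^{\Lambda q}\big(q''+\Lambda(q')^2\big)\ge B/4 .$$
So $Q_{i,s}-c|\cdot|^2$ is convex on $U$, where $c=B/8$.

The values of $Q_{i,s}$ on $U$ lie in $[1/(2\Lambda),2/\Lambda]$. On this interval, the function $\omega(t)=\varphi_{1/2}(\Lambda^{-1}\log(\Lambda t))$ has difference quotients in $[1/3,4]$. Extend it to $\mathbb R$ with the same property. Then $F_i=\sup_{s\in J}[-s+\omega\circ Q_{i,s}]$.

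*Step 4: extension to $X$.* Let $\Pi\colon X\to Y$ be a bounded linear projection, and put $\nu(x)=|\Pi x|^2+\|x-\Pi x\|_0^2$. By Assumption (B), $\nu$ is $\sigma_0$-strongly convex for some $\sigma_0>0$ independent of $B$. Let $L$ be a common Lipschitz constant, with respect to $\|\cdot\|$, of the convex functions $Q_{i,s}-c\nu$ on $U$. For $T>0$, define
$$\widetilde Q_{i,s}(x)=c\nu(x)+\min_{y\in U}\big\{Q_{i,s}(y)-c\nu(y)+L\|x-y\|\big\}+T\operatorname{dist}(x,U).$$
The middle term is a convex $L$-Lipschitz extension of $Q_{i,s}-c\nu$. Thus $\widetilde Q_{i,s}$ is a $c\sigma_0$-strongly convex extension of $Q_{i,s}$ to $X$. Set
$$f_i=\sup_{s\in J}\big[-s+\omega\circ\widetilde Q_{i,s}\big].$$
This function extends $F_i$ and is Lipschitz on bounded sets. By Lemma 1.2, it is $\sigma$-strongly quasiconvex provided we take $B\ge24\sigma/\sigma_0$ in Step 1.

Let $x\in X$, and let $y$ be a nearest point of $U$. The functions $\nu$ and $G$ are convex, and they are Lipschitz near $U$. So there is $C>0$, independent of $x$, $i$, $s$ and $T$, with
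$$\widetilde Q_{i,s}(x)\ge Q_{i,s}(y)+(T-C)\|x-y\|,\qquad G(x)\ge G(y)-C\|x-y\|.$$
Take $T=4C$. Then $f_i(x)\ge F_i(y)+C\|x-y\|$, and (5) gives $G+\sum_if_i\ge G(0)$ on all of $X$. Therefore $S_0\subset\operatorname{prox}_{f_1+\dots+f_k}(v)$.

*Step 5: choice of the graphs.* The compact set $K=\Psi(E\cap U)\subset\mathbb R^m$ has positive Lebesgue measure. Take the maps of Lemma 4.1 for $\ell_1,\dots,\ell_k$. Multiply them by a small positive constant, so that they are bounded by $r/2$ and satisfy the Hölder inequality in (4). The product $\Gamma_0$ of their graphs carries a probability measure $\mu$ that gives every ball of radius $t$ mass $O(t^d)$.

By Fubini's theorem, $\int_{\mathbb R^m}\mu(K-b)\,db$ is the Lebesgue measure of $K$. So $\mu(K-b)>0$ for some $b$. The set $\Gamma=\Gamma_0+b$ is again a product of graphs of maps $g_i$, with the same Hölder constants and with oscillation at most $r$. It meets $K$, on which $|w_i|\le r$. Hence $|g_i|\le2r$, and (4) holds.

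The mass distribution principle gives $\mathcal H^d(K\cap\Gamma)>0$. Since $K\cap\Gamma=\Psi(S_0)$ and $\Psi$ is Lipschitz on $U$, we obtain $\mathcal H^d(S_0)>0$. ∎

The next consequence measures how far uniqueness of minimizers fails under summation.

**Corollary 4.4.** *Under Assumption (B), the largest Hausdorff dimension of the set of minimizers of a sum of $k+1$ strongly quasiconvex functions is $d(n,k)$. The same is true for their Pareto set. On $\mathbb R^n$, these sets can have positive Lebesgue measure if and only if there are at least $n+1$ functions.*

*Proof.* The upper bounds follow from Theorem 3.4. For the lower bounds, apply Theorem 4.3 to the norm $\|\cdot\|_0$, whose square is itself strongly quasiconvex. Finally, for finite $n$ we have $d(n,k)=n$ exactly when $k\ge n$. ∎

## 5. Proximal Sets under Hölder Continuity of the Gradient

The functions built so far need not be differentiable. Here we determine how much smoothness helps, for one function on a Hilbert space $H$ with $\dim H\ge2$. For $0<\alpha\le1$, put
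$$\beta=\frac{1+\alpha}2,\qquad d_\alpha=\begin{cases}2-\beta=(3-\alpha)/2&\text{if }\dim H=2,\\ 1/\beta=2/(1+\alpha)&\text{if }\dim H\ge3.\end{cases}$$
We call a function $C^{1,\alpha}$ if its Fréchet derivative is $\alpha$-Hölder on bounded sets. The following lemma provides a smooth substitute for the term $\|z-\gamma(s)\|^2$ of Section 2.

**Lemma 5.1.** *For $0<\alpha<1$ there is $\varepsilon>0$ with the following property. Let $\gamma\colon\mathbb R\to H$ satisfy $\|\gamma(s)-\gamma(t)\|\le\varepsilon\min\{1,|s-t|^\beta\}$. Then there is a $C^{1,\alpha}$ function $\Phi\colon\mathbb R\times H\to[0,\infty)$ such that $|\partial_s\Phi|\le1/4$, each $\Phi(s,\cdot)$ is $\frac32$-strongly convex, and $\Phi(s,z)=0$ exactly when $z=\gamma(s)$.*

*Proof.* Put $\delta_j=2^{-j}$ and $r_j=\delta_j^\beta$. Let $\gamma_0\equiv\gamma(0)$, and for $j\ge1$ let $\gamma_j$ be a mollification of $\gamma$ at scale $\delta_j$. With constants independent of $j$ and of $\varepsilon\le1$,
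$$\|\gamma_j-\gamma\|\le C\varepsilon r_j,\qquad\|\gamma_j'\|\le C\varepsilon r_j/\delta_j,\qquad\|\gamma_j''\|\le C\varepsilon r_j/\delta_j^2 .$$
Let $\chi(z)$ be a smooth function of $\|z\|^2$ that equals $1$ for $\|z\|\le1$ and $0$ for $\|z\|\ge2$. Define
$$T_j(s,z)=\chi\Big(\frac{z-\gamma_j(s)}{r_j}\Big)\Big(\|z-\gamma_{j+1}(s)\|^2-\|z-\gamma_j(s)\|^2\Big),$$
$$\Phi(s,z)=\|z-\gamma(0)\|^2+\sum_{j\ge0}T_j(s,z).$$

The second factor of $T_j$ equals $\langle\gamma_j-\gamma_{j+1},2z-\gamma_j-\gamma_{j+1}\rangle$. For $i+l\le2$, the product rule and the inequality $\delta_j\le r_j$ give
$$\|\partial_s^iD_z^lT_j\|\le C\varepsilon\,r_j^{2-l}\delta_j^{-i}\le C\varepsilon\,\delta_j^{1+\alpha-i-l}.$$
So the series converges uniformly together with its first derivatives, and $|\partial_s\Phi|\le C\varepsilon$. The derivatives of $\sum_jT_j$ at two points at distance $t$ differ by at most $C\sum_j\min\{\delta_j^\alpha,\delta_j^{\alpha-1}t\}\le C't^\alpha$. Hence $\Phi$ is $C^{1,\alpha}$.

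The second factor of $T_j$ is affine in $z$. For small $\varepsilon$, it follows that $D_z^2T_j(s,z)=0$ unless $r_j/2\le\|z-\gamma(s)\|\le3r_j$. At any point this occurs for a bounded number of indices $j$. So the partial sums of $\Phi$ are $(2-C\varepsilon)$-strongly convex in $z$, and so is $\Phi$. Choose $\varepsilon$ with $C\varepsilon\le1/4$.

Near $z=\gamma(s)$, each partial sum telescopes to $\|z-\gamma_{j+1}(s)\|^2$, where $j$ is its last index. Letting $j\to\infty$ shows that $\Phi(s,\cdot)$ and its derivative vanish at $\gamma(s)$. Strong convexity then gives $\Phi(s,z)\ge\frac34\|z-\gamma(s)\|^2$. ∎

**Theorem 5.2.** *Let $v\in H$.*

(a) *If $0<\alpha\le1$ and $f\colon H\to\mathbb R$ is $C^{1,\alpha}$ and strongly quasiconvex, then $\mathcal H^{d_\alpha}(\operatorname{prox}_f(v))<\infty$.*

(b) *If $0<\alpha<1$, there is such a function with $\dim_H\operatorname{prox}_f(v)=d_\alpha$.*

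*Proof.* We take $v=0$.

(a) Let $F=f+\frac12\|\cdot\|^2$. The set $S=\operatorname{prox}_f(0)$ is bounded by Theorem 2.2. Take distinct $x,y\in S$ with $t=\|y\|-\|x\|\ge0$, and put $y'=(\|x\|/\|y\|)y$. We have $\nabla F(y)=0$, $\|y-y'\|=t$ and $\|y'\|=\|x\|$. Therefore
$$f(y')-f(x)=F(y')-F(y)\le Ct^{1+\alpha}.$$
The point $z=(x+y')/2$ has $\|z\|\le\|x\|$, so
$$f(x)\le f(z)\le f(x)+Ct^{1+\alpha}-\frac\sigma8\|x-y'\|^2 .$$
It follows that $\|x-y\|\le C't^\beta$.

Thus $S$ is a $\beta$-Hölder image of a bounded subset of $\mathbb R$, and $\mathcal H^{1/\beta}(S)<\infty$. In the plane, cover $S$ by $O(1/\delta)$ annuli of width $\delta$ centered at $0$. The part of $S$ in each annulus has diameter $O(\delta^\beta)$, so it is covered by $O(\delta^{\beta-1})$ discs of radius $\delta$. Hence $\mathcal H^{2-\beta}(S)<\infty$.

(b) We start from a $\beta$-Hölder map $g\colon[0,1]\to\mathbb R^\ell$ whose graph has dimension at least $d_\alpha$. If $\dim H=2$, take $\ell=1$ and $g(t)=\sum_{j\ge0}2^{-\beta j}\cos(2\pi2^jt)$. Its graph has Hausdorff dimension $2-\beta$ by Shen's theorem [15]. If $\dim H\ge3$, take $\ell=2$ and the natural parametrization of the Koch curve generated by four similarities of ratio $4^{-\beta}\in(1/4,1/2)$. Its image has dimension $1/\beta$ [2, Chapter 9].

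Fix a unit vector $e$, and identify $\mathbb R^\ell$ with a subspace orthogonal to it. For $s\in[a,a+1]$, set
$$w(s)=\varepsilon'g(s-a),\qquad\gamma(s)=\sqrt{s-|w(s)|^2}\,e+w(s),$$
and extend $\gamma$ to $\mathbb R$ by constants. For $a$ large and $\varepsilon'>0$ small, Lemma 5.1 applies. The arc $\gamma(\mathbb R)$ is a bi-Lipschitz image of the graph of $g$, and $\|\gamma(s)\|^2=s$ on $[a,a+1]$.

The function $q(s,z)=s-\|z\|^2+2\Phi(s,z)$ is $1$-strongly convex in $z$, and $\frac12\le\partial_sq\le\frac32$. So the equation $q(s,z)=0$ has a unique solution $s(z)$, which is $C^{1,\alpha}$ by the implicit function theorem. Put $f(z)=-s(z)/2$.

Given $x,y\in H$, let $s_0=\min\{s(x),s(y)\}$ and $z=\lambda x+(1-\lambda)y$. Both $q(s_0,x)$ and $q(s_0,y)$ are nonpositive. Hence $q(s_0,z)\le-\frac12\lambda(1-\lambda)\|x-y\|^2$, and so
$$s(z)\ge s_0+\tfrac13\lambda(1-\lambda)\|x-y\|^2 .$$
Thus $f$ is $\frac13$-strongly quasiconvex.

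Finally, $f(z)+\frac12\|z\|^2=\Phi(s(z),z)\ge0$, and equality forces $z\in\gamma(\mathbb R)$. Conversely, if $z=\gamma(t)$ with $t\in[a,a+1]$, then $s(z)=t$ and equality holds. So $\operatorname{prox}_f(0)=\gamma(\mathbb R)$. Its dimension is at least $d_\alpha$, and equality follows from (a). ∎

## 6. Some Examples of Proximal Sets

We close with an explicit extremal set, and with an example showing that the condition $\sigma>0$ is needed in Theorem 3.4.

### 6.1 A Proximal Arc That Projects onto a Square

**Example 6.1.** Let $w\colon[4,5]\to\mathbb R^2$ be a Hilbert curve, scaled so that $w(4)=0$ and $|w(s)-w(t)|^2\le|s-t|/4$. Define
$$\gamma(t)=\big(\sqrt{t-|w(t)|^2},\,w(t)\big)\in\mathbb R^3 .$$
Since $|w|\le1/2$, the first coordinates of $\gamma(s)$ and $\gamma(t)$ differ by at most
$$\tfrac13\big(|s-t|+|w(s)-w(t)|\big)\le\tfrac12|s-t|^{1/2}.$$
Hence $|\gamma(t)|^2=t$ and $|\gamma(s)-\gamma(t)|^2\le|s-t|/2$. By Theorem 2.2, the Jordan arc $\gamma([4,5])$ equals $\operatorname{prox}_f(0)$ for a locally Lipschitz strongly quasiconvex function $f$ on Euclidean $\mathbb R^3$. Its projection onto the last two coordinates is a full square.

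### 6.2 Quasiconvexity Is Not Enough

**Example 6.2.** On $\mathbb R^n$ with the maximum norm, the linear function $f(x)=-x_1$ has
$$\operatorname{prox}_f(0)=\{1\}\times[-1,1]^{n-1}.$$
For $n\ge4$, the dimension of this set exceeds $d(n,1)=2$.
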